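\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{myproperty}{\bf Property}
\newtheorem{mytheorem}{\bf Theorem}
\newtheorem{mylemma}{\bf Lemma}
\newtheorem{myremark}{Remark}
\newtheorem{myexample}{\it Example}
\newtheorem{mydefinition}{\bf Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eop}{$\hfill\square$}

\begin{document}

\title{Good Shift-Invariant Linear Codes on $\F_2^n$\\ Need Symbols of $\Omega(n)$ Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $\F_2$-linear codes whose words are functions from $n$-bit vectors to $m$-bit vectors and which are closed under shifts of the argument. These are the binary quasi-dyadic codes of index $m$. We prove that an asymptotically good sequence of such codes exists if and only if $m=\Omega(n)$. Hence the symbol length of Reed--Solomon codes is necessary up to a constant factor. The proof evaluates the two-modular Fourier transform at transcendental frequencies and differentiates with respect to them. It works in every characteristic $p$. As a consequence, an elementary Abelian $p$-group of permutation automorphisms of a good linear code of length $L$, over a fixed finite field of characteristic $p$, has $\Omega(\log L)$ orbits. Finally, for codes that are linear over $\F_{p^m}$ with $m\le n$, we show that the best rate at a fixed relative distance is $e^{-\Theta(n/m)}$. The dependence of our constants on the relative distance is not shown to be optimal.
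\end{abstract}

\begin{IEEEkeywords}
Two-modular Fourier transform, quasi-dyadic codes, group codes, asymptotically good codes, group ring
\end{IEEEkeywords}

\section{Introduction}

Many algebraic codes are defined by convolution equations over a finite group, and are therefore invariant under that group. When the group acts freely on the coordinates, the number of orbits is called the {\em index}. A small index gives the code a short description. It is a classical question how small the index can be in an {\em asymptotically good} sequence of codes, i.e., one whose rate and relative distance stay bounded away from zero.

For suitable groups a constant index is enough. There are good quasi-cyclic codes of index two \cite{Kasami74}, good binary codes of index one over dihedral groups \cite{BM}, and good codes of index one over metacyclic groups in every characteristic \cite{BW}. For a fixed Abelian group, random codes become good as the index grows \cite{FL}.

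The group $G=(\F_2^n,+)$ is the natural one for binary functions. A code of index $m$ over $G$ is a linear space of functions $f:G\to\F_2^m$ that is closed under shifts. Examples are Reed--Muller codes \cite{Berman}, extended primitive BCH codes, and the quasi-dyadic codes studied in \cite{MB,GMMP}. Reed--Solomon codes give good examples with $m=n$. On the negative side, long binary primitive BCH codes are bad \cite{LW}, with relative distance of order $1/n$ at a fixed rate \cite{Berlekamp}. Kasami \cite{Kasami69} showed that binary affine-invariant codes are bad as well, which is the closest earlier result to ours.

These negative results use the multiplicative group of $\F_{2^n}$, whose order is odd. When the characteristic does not divide the order of an Abelian group, a code of index one is described by a set of frequencies. A dense set contains a combinatorial cube, and a cube produces a word of low weight (see \cite{Toric} for an argument of this kind). For the shifts alone there is no such set, since $G$ has no nontrivial character in characteristic two. The uncertainty principle of \cite{BWZ} holds in this setting, but it bounds the distance from below. We know of no published bound that excludes good codes using only the shifts.

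In this paper, we determine the required index up to a constant factor: good shift-invariant codes exist if and only if $m=\Omega(n)$ (Theorem~\ref{th:threshold}). More precisely, for a given rate and a given $c$, every such code with $n/m$ large enough contains a word $v\,\ell_1\cdots\ell_c$, where $v\neq0$ is a constant vector and the $\ell_k$ are independent linear forms. The same holds over $\F_p$ for every prime $p$. We deduce bounds for other $p$-groups of automorphisms of a good code in characteristic $p$. For codes that are linear over $\F_{p^m}$ we also find the order of the best rate exponent (Theorem~\ref{th:rate}). In particular, an ideal of $\F_2[G]$ with fixed relative distance has dimension at most $|G|^{1-\gamma}$ for large $n$, where $\gamma>0$ depends only on the distance.

Our starting point is the two-modular Fourier transform (TMFT) of Hong, Viterbo and Belfiore \cite{HVB}, which replaces characters by Kronecker products of unipotent $2\times2$ matrices. We let the off-diagonal entries of these matrices range over a field of rational functions. The rate of a code does not decrease under this transform, which yields a codeword of low degree in generic linear forms. We then differentiate this codeword. Differentiating a generic identity is an idea used for tensor ranks by Cohen and Moshkovitz \cite{CM}, and the case $c=1$ is akin to results on locally linearly dependent operators \cite{BS}.

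Section~\ref{sec:back} fixes the notation and extends the TMFT to arbitrary frequencies. Section~\ref{sec:rate} proves the rate inequality and gives the constructions. The index threshold is proved in Section~\ref{sec:thr} and applied to automorphism groups in Section~\ref{sec:aut}. Section~\ref{sec:field} treats codes that are linear over $\F_{p^m}$.

\section{Background}\label{sec:back}

Throughout, $p$ is a prime, $G=(\F_p^n,+)$, $N=p^n$, and $K$ denotes a field of characteristic $p$. Binary functions correspond to $p=2$.

\subsection{Shift-invariant codes}

\begin{mydefinition}
A {\em shift-invariant code of type $(n,m)$} is a nonzero $\F_p$-linear space $\C$ of functions $f:G\to\F_p^m$ such that $f(\cdot+h)\in\C$ for all $f\in\C$ and $h\in G$. Its {\em rate} is $\dim\C/(mN)$. Its {\em relative distance} is the minimum of $|\{g:f(g)\ne0\}|/N$ over the nonzero $f\in\C$. \eop
\end{mydefinition}

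We can also read $\C$ as a $p$-ary code of length $mN$ and index $m$. Its $p$-ary relative distance is at most the one just defined, so our upper bounds hold for both metrics. We call $\C$ {\em field-linear} if it is linear over $\F_{p^m}$, identified with $\F_p^m$.

\subsection{The group ring}

The {\em truncated algebra} in $s$ variables is
\[
A_s=K[\xi_1,\ldots,\xi_s]/(\xi_1^p,\ldots,\xi_s^p).
\]
Its monomials $\xi^\alpha$, $\alpha\in\{0,\ldots,p-1\}^s$, form a basis. We write $|\alpha|=\sum_j\alpha_j$ and $\alpha!=\prod_j\alpha_j!$, which is nonzero in $K$. Let $\Gamma(s,d)$ be the number of these $\alpha$ with $|\alpha|\le d$.

\begin{myproperty}\label{pr:tail}
For $\eta\ge0$ and $d\le(\frac12-\eta)s$, we have $\Gamma(s,d)\le e^{-2\eta^2s}p^s$. This is Hoeffding's inequality \cite{Hoeffding}, since each entry of a uniformly random $\alpha$ is nonzero with probability at least $1/2$. \eop
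\end{myproperty}

We write elements of the group ring $K[G]$ as $a=\sum_ga(g)[g]$. If $e_1,\ldots,e_n$ is a basis of $G$, then $\xi_i\mapsto[e_i]-1$ gives an isomorphism $A_n\cong K[G]$. We pair $a\in K[G]^m$ with $f:G\to K^m$ by
\[
\langle a,f\rangle=\sum_{g\in G}a(g)\cdot f(g).
\]
The annihilator $\mathcal{V}^\perp$ of a shift-invariant $K$-linear space $\mathcal{V}$ of such functions is a submodule of $K[G]^m$ of codimension $\dim\mathcal{V}$. A function lies in $\mathcal{V}$ if and only if it is orthogonal to $\mathcal{V}^\perp$. We denote the $K$-span of a code $\C$ by $\C_K$.

\subsection{The TMFT at arbitrary frequencies}

We identify a vector $\lambda\in K^n$ with the additive function $g\mapsto\sum_i\lambda_ig_i$ on $G$, and call it a {\em linear form} over $K$. Products of linear forms are taken pointwise.

\begin{mydefinition}\label{def:ft}
For a tuple $\boldsymbol\lambda=(\lambda_1,\ldots,\lambda_s)$ of linear forms over $K$, the {\em transform at frequency $\boldsymbol\lambda$} is the $K$-linear map $\varphi_{\boldsymbol\lambda}:K[G]\to A_s$ with
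\begin{equation}\label{eq:ft}
\varphi_{\boldsymbol\lambda}([g])=\prod_{j=1}^s\sum_{r=0}^{p-1}\frac{\lambda_j(g)^r\xi_j^r}{r!}
=\sum_\alpha\boldsymbol\lambda^\alpha(g)\frac{\xi^\alpha}{\alpha!},
\end{equation}
where $\boldsymbol\lambda^\alpha=\prod_j\lambda_j^{\alpha_j}$. \eop
\end{mydefinition}

By the binomial theorem and $\xi_j^p=0$, the map $\varphi_{\boldsymbol\lambda}$ is a homomorphism of $K$-algebras. For $p=2$, let $\xi_j$ act as $\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ on the $j$-th factor of $(K^2)^{\otimes s}$. Then (\ref{eq:ft}) becomes
\[
\begin{pmatrix}1&\lambda_1(g)\\0&1\end{pmatrix}\otimes\cdots\otimes
\begin{pmatrix}1&\lambda_s(g)\\0&1\end{pmatrix}.
\]
The TMFT coefficient $\hat a_s$ of \cite{HVB} is $\varphi_{\boldsymbol\lambda}(a)$ for a particular tuple of binary linear forms in the last $s$ bits of $g$.

\section{The rate in the frequency domain}\label{sec:rate}

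\subsection{A rate inequality}

\begin{mylemma}\label{lem:rate}
Let $\varphi:A\to B$ be a homomorphism of truncated $K$-algebras, and let $M$ be a finite-dimensional $A$-module. Then
\[
\frac{\dim(M\otimes_AB)}{\dim B}\ge\frac{\dim M}{\dim A}.
\]
\eop
\end{mylemma}

{\em Proof}: Let $A=A_t$. The space $M\otimes_AB$ is the quotient of $M\otimes_KB$ by the images of the $t$ commuting operators $\xi_i\otimes1-1\otimes\varphi(\xi_i)$. The $p$-th power of each of them is zero. Such an operator has Jordan blocks of size at most $p$, so its kernel and its cokernel both have at least $1/p$ times the dimension of the space. Taking the $t$ quotients one after another, we lose a factor of at most $p^t=\dim A$. \eop

For an ideal $J$ of a truncated algebra $A$, let $\rho(J)=\dim(A/J)/\dim A$.

\begin{mylemma}\label{lem:product}
Let $J_1,\ldots,J_r$ be ideals of $A$, and let $\varphi_1,\ldots,\varphi_r:A\to B$ be homomorphisms of truncated $K$-algebras. Then
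\[
\rho\Big(\sum_{i=1}^r\varphi_i(J_i)B\Big)\ge\prod_{i=1}^r\rho(J_i).
\]
\eop
\end{mylemma}

{\em Proof}: Apply Lemma~\ref{lem:rate} to the product homomorphism $A^{\otimes r}\to B$ and the module $\bigotimes_iA/J_i$. \eop

For $p=2$, monomial ideals and identity maps, Lemma~\ref{lem:product} is the Harris--Kleitman inequality \cite{Kleitman}.

\subsection{Subfield subcodes}

\begin{mylemma}\label{lem:subfield}
Let $q$ be a power of $p$, and let $\C$ be a field-linear shift-invariant code of rate $R$ with values in $\F_{q^r}$. The words with values in $\F_q$ form a field-linear shift-invariant code of rate at least $R^r$. \eop
\end{mylemma}

{\em Proof}: The annihilators of the $r$ Galois conjugates of $\C$ are ideals $J_i$ of $\F_{q^r}[G]$ with $\rho(J_i)=R$. The intersection of the conjugates has annihilator $\sum_iJ_i$, so its dimension is at least $R^rN$ by Lemma~\ref{lem:product}. The intersection is Galois invariant. Its reduced echelon basis is therefore fixed by the Galois group and takes values in $\F_q$. \eop

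This gives a short estimate for the classical codes of BCH type (compare \cite{Berlekamp}).

\begin{mytheorem}\label{th:construct} ({\bf Construction}).
For all $n,m\ge1$ and $0<\delta<1$, there is a field-linear shift-invariant code of type $(n,m)$ with relative distance at least $\delta$ and rate at least $(1-\delta)^{\lceil n/m\rceil}$. \eop
\end{mytheorem}

{\em Proof}: Let $q=p^m$ and $r=\lceil n/m\rceil$, and embed $G$ in the additive group of $\F_{q^r}$. Evaluate on $G$ all polynomials of degree less than $\lceil(1-\delta)N\rceil$. This Reed--Solomon code is shift-invariant, with rate at least $1-\delta$ and relative distance at least $\delta$. Now apply Lemma~\ref{lem:subfield}. \eop

\section{The index threshold}\label{sec:thr}

\subsection{Codewords at a generic frequency}

\begin{mylemma}\label{lem:generic}
Let $\C$ be a shift-invariant code of type $(n,m)$ and rate $R$, and let $c,s\ge1$ satisfy
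\begin{equation}\label{eq:hyp}
\Gamma(s,c-1)<Rp^s.
\end{equation}
For every $s$-tuple $\boldsymbol\lambda$ of linear forms over $K$, there are vectors $\kappa_\alpha\in K^m$ such that
\begin{equation}\label{eq:word}
F=\sum_{|\alpha|\le c}\kappa_\alpha\boldsymbol\lambda^\alpha\in\C_K
\end{equation}
and $\kappa_\beta\ne0$ for some $\beta$ with $|\beta|=c$. \eop
\end{mylemma}

{\em Proof}: Apply $\varphi_{\boldsymbol\lambda}$ to each of the $m$ components, and let
\[
M'=A_s^m/\varphi_{\boldsymbol\lambda}(\C_K^\perp)A_s.
\]
Lemma~\ref{lem:rate} with $M=K[G]^m/\C_K^\perp$ gives $\dim M'\ge Rmp^s$. Let $\mathfrak m=(\xi_1,\ldots,\xi_s)$. Since $\dim(M'/\mathfrak m^cM')\le m\Gamma(s,c-1)$, condition (\ref{eq:hyp}) implies $\mathfrak m^cM'\ne0$. As $\mathfrak m$ is nilpotent, it follows that $\mathfrak m^cM'\ne\mathfrak m^{c+1}M'$.

Hence some linear functional $\chi$ on $A_s^m$ vanishes on $\varphi_{\boldsymbol\lambda}(\C_K^\perp)$ and on $\mathfrak m^{c+1}A_s^m$, but not on $\mathfrak m^cA_s^m$. Define $\kappa_\alpha$ by $x\cdot\kappa_\alpha=\chi(x\xi^\alpha)/\alpha!$ for $x\in K^m$. Then $\kappa_\alpha=0$ for $|\alpha|>c$, and $\kappa_\beta\neq0$ for some $|\beta|=c$. By (\ref{eq:ft}), every $a\in\C_K^\perp$ satisfies $\langle a,F\rangle=\chi(\varphi_{\boldsymbol\lambda}(a))=0$. Thus $F\in\C_K$. \eop

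A zero of a multilinear map will be called {\em proper} if none of its arguments is the zero vector.

\begin{mylemma}\label{lem:lead}
Let $T$ be a multilinear map between finite-dimensional spaces over $\F_p$. If $T$ has a proper zero over a field of rational functions $\F_p(u_1,\ldots,u_t)$, then it has a proper zero over $\F_p$. \eop
\end{mylemma}

{\em Proof}: After clearing denominators, each argument $z_j$ of the zero is a nonzero polynomial with vector coefficients. Let $\bar z_j$ be its leading coefficient in the lexicographic order. In $T(z_1,z_2,\ldots)=0$, the coefficient of the product of the leading monomials is $T(\bar z_1,\bar z_2,\ldots)$. \eop

\subsection{Codewords that are products of linear forms}

\begin{mytheorem}\label{th:main} ({\bf Product codewords}).
Let $\C$ be a shift-invariant code of type $(n,m)$ and rate $R$, and let $c,s\ge1$ satisfy (\ref{eq:hyp}). If
\[
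n\ge(2^c-1)\,\Gamma(s,c)\,m,
\]
then $\C$ contains a word $v\,\ell_1\cdots\ell_c$, where $v\in\F_p^m$ is nonzero and $\ell_1,\ldots,\ell_c$ are independent linear forms over $\F_p$. In particular, the relative distance of $\C$ is at most $(1-1/p)^c$. \eop
\end{mytheorem}

{\em Proof}: We proceed in four steps.

1) {\em The generic codeword.} Let $K$ be the field of rational functions over $\F_p$ in indeterminates $u_{j,i}$, for $j\le s$ and $i\le n$. Put $\lambda_j=(u_{j,1},\ldots,u_{j,n})$, and take $F$ and $\beta$ from Lemma~\ref{lem:generic}. The vectors $\kappa_\alpha$ in (\ref{eq:word}) have $D=m\Gamma(s,c)$ entries in total. We scale them so that one entry of $\kappa_\beta$ is $1$, and denote the other entries by $w_1,\ldots,w_{D-1}\in K$.

2) {\em Differentiation.} Choose a map $\pi:\{1,\ldots,c\}\to\{1,\ldots,s\}$ that takes each value $j$ exactly $\beta_j$ times. Let $y_k=(y_{k,1},\ldots,y_{k,n})$, $k\le c$, be new indeterminates, and set
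\[
\partial_k=\sum_{i=1}^ny_{k,i}\frac{\partial}{\partial u_{\pi(k),i}},\qquad
\partial_S=\prod_{k\in S}\partial_k .
\]
For $w\in K$ and $S\subseteq\{1,\ldots,c\}$, the expression $\partial_Sw$ is a multilinear form in the vectors $y_k$, $k\in S$, with coefficients in $K$.

Let $E=K[\epsilon_1,\ldots,\epsilon_c]/(\epsilon_1^2,\ldots,\epsilon_c^2)$. Each $\partial_k$ is a derivation of $E[y]$ that kills the variables $\epsilon$ and $y$. Since $\epsilon_k^2=0$, the map $1+\epsilon_k\partial_k$ is a ring homomorphism. Given $\ell_1,\ldots,\ell_c\in K^n$, we compose these $c$ maps and then substitute $y_k=\ell_k$. This gives a ring homomorphism $\sigma:K\to E$ with
\begin{equation}\label{eq:taylor}
\sigma(w)=w+\sum_{S\ne\emptyset}(\partial_Sw)\big((\ell_k)_{k\in S}\big)\prod_{k\in S}\epsilon_k .
\end{equation}
In particular, for every $g\in G$,
\begin{equation}\label{eq:moved}
\sigma(\lambda_j(g))=\lambda_j(g)+\sum_{k:\pi(k)=j}\epsilon_k\ell_k(g).
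\end{equation}

3) {\em Choice of the directions.} By the assumption on $n$, there are disjoint sets $I_1,\ldots,I_c\subseteq\{1,\ldots,n\}$ with $|I_k|=2^{k-1}D$. We choose $\ell_1,\ldots,\ell_c$ in this order, with $\ell_k$ supported on $I_k$ and
\[
(\partial_Sw_r)\big((\ell_i)_{i\in S}\big)=0\quad\mbox{for } r<D \mbox{ and } \max S=k.
\]
Once $\ell_1,\ldots,\ell_{k-1}$ are fixed, these are $2^{k-1}(D-1)$ homogeneous linear equations over $K$ in $2^{k-1}D$ unknowns. So we can take $\ell_k\ne0$. By (\ref{eq:taylor}), the resulting $\sigma$ fixes every entry of every $\kappa_\alpha$.

4) {\em The product.} The word $F$ is a $K$-linear combination of words of $\C$, and $\sigma$ fixes $\F_p$. If we apply $\sigma$ to all values of $F$, the coefficient of each monomial in the $\epsilon_k$ is therefore a word of $\C_K$. By (\ref{eq:moved}) and Step 3,
\[
\sigma F=\sum_{|\alpha|\le c}\kappa_\alpha\prod_{j=1}^s\Big(\lambda_j+\sum_{k:\pi(k)=j}\epsilon_k\ell_k\Big)^{\alpha_j}.
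\]
The monomial $\epsilon_1\cdots\epsilon_c$ can occur only in terms with $\alpha_j\ge\beta_j$ for all $j$. Since $|\alpha|\le c=|\beta|$, this leaves only $\alpha=\beta$. Its coefficient is $\beta!\,\kappa_\beta\,\ell_1\cdots\ell_c$, and so $\kappa_\beta\,\ell_1\cdots\ell_c\in\C_K$.

Thus the multilinear map on $\F_p^m\times\F_p^{I_1}\times\cdots\times\F_p^{I_c}$ given by
\[
(v,\ell_1,\ldots,\ell_c)\mapsto v\,\ell_1\cdots\ell_c\bmod\C
\]
has a proper zero over $K$. By Lemma~\ref{lem:lead} it has one over $\F_p$. The linear forms in this zero are independent, because their supports are disjoint. Their product is therefore nonzero on a fraction $(1-1/p)^c$ of $G$. \eop

\begin{myexample}
Let $p=2$ and $m=1$, and let $\C$ consist of the functions that do not depend on the first bit. Then $R=1/2$, and (\ref{eq:hyp}) holds with $c=1$ and $s=2$. A generic codeword is $F=\lambda_1+w\lambda_2$ with $w=u_{1,1}/u_{2,1}$. For $\beta=(1,0)$ we get $\partial_1w=y_{1,1}/u_{2,1}$. The equation in Step 3 thus says that $\ell_1$ does not involve the first bit, which is exactly the condition $\ell_1\in\C$. \eop
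\end{myexample}

For $R,\delta\in(0,1]$, let $c$ be the least integer with $(1-1/p)^c<\delta$, and define
\begin{equation}\label{eq:Lambda}
s=\lceil4c+8\ln(1/R)\rceil,\qquad\Lambda_p(R,\delta)=2^c\binom{s+c}{c}.
\end{equation}

\begin{mytheorem}\label{th:threshold} ({\bf Index threshold}).
\begin{enumerate}
\item A shift-invariant code of type $(n,m)$ with rate at least $R$ and relative distance at least $\delta$ satisfies
\[
n<\Lambda_p(R,\delta)\,m.
\]
\item Fix $p$, and let $n_i\to\infty$. An asymptotically good sequence of shift-invariant codes of types $(n_i,m_i)$ exists if and only if $\inf_im_i/n_i>0$. This holds for both metrics. \eop
\end{enumerate}
\end{mytheorem}

{\em Proof}: Take $c$ and $s$ as in (\ref{eq:Lambda}). Since $c-1<s/4$, Property~\ref{pr:tail} gives $\Gamma(s,c-1)/p^s\le e^{-s/8}<R$. Moreover $\Gamma(s,c)\le\binom{s+c}{c}$. If $n\ge\Lambda_p(R,\delta)m$, Theorem~\ref{th:main} would give a nonzero word of relative weight less than $\delta$. This proves 1) and the necessity in 2).

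Conversely, Theorem~\ref{th:construct} gives a code of type $(n,\lceil m/2\rceil)$ with relative distance at least $1/2$ and rate at least $2^{-\lceil2n/m\rceil}$. By the Gilbert--Varshamov bound, there is $\delta_0>0$ such that for every $m$ some $p$-ary linear $[m,\lceil m/2\rceil]$ code has relative distance at least $\delta_0$. Encoding each symbol with this inner code preserves shift invariance. The result has type $(n,m)$, rate at least $2^{-1-\lceil2n/m\rceil}$, and $p$-ary relative distance at least $\delta_0/2$. \eop

\begin{myremark}\label{rem:gap}
Let $p=2$, fix $0<R<1$, and let $n/m\to\infty$. By Property~\ref{pr:tail}, condition (\ref{eq:hyp}) holds for large $c$ with $s=2c+\lceil c^{2/3}\rceil$, and then $2^c\Gamma(s,c)\le8^{c+o(c)}$. So the best relative distance at rate at least $R$ is at most $(m/n)^{1/3-o(1)}$. Theorem~\ref{th:construct} shows that it is $\Omega(m/n)$. We have not closed this gap. \eop
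\end{myremark}

\section{Automorphism groups of good codes}\label{sec:aut}

In this section, $q$ is a power of $p$ and $\D\subseteq\F_q^L$ is any linear code with rate at least $R$ and relative Hamming distance at least $\delta$. Suppose first that $G$ permutes the coordinates freely with $w$ orbits and preserves $\D$. Identifying each orbit with $G$ turns $\D$ into a shift-invariant code of type $(n,w\log_pq)$, with rate at least $R$ and relative distance at least $\delta$. Theorem~\ref{th:threshold} then gives
\begin{equation}\label{eq:free}
n<\Lambda_p(R,\delta)\,w\log_pq.
\end{equation}
We now remove, in turn, the assumption that the action is free and the assumption that the group is elementary Abelian.

\begin{mytheorem}\label{th:orbits} ({\bf Number of orbits}).
If an elementary Abelian $p$-group $P$ of coordinate permutations preserves $\D$, then its number $w$ of orbits satisfies
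\[
w\ge\frac{R}{2p\,(\Lambda_p(R/2,\delta)+1)}\,\log_qL.
\]
\eop
\end{mytheorem}

{\em Proof}: The claim is clear if $w>RL/2$. Otherwise, let $n\ge0$ be the largest integer with $p^nw\le RL/2$. With $x=2pw/R$ we have $L<xp^n$.

Let $G=\F_p^n$ act through a uniformly random homomorphism $G\to P$. The image of a nonzero $g$ is uniform in $P$, so $g$ fixes $w$ coordinates on average. For some homomorphism, therefore, at most $p^nw\le RL/2$ coordinates have a nontrivial stabilizer. They form a $G$-invariant set, and we shorten $\D$ on it. The shortened code has dimension at least $RL/2$, so its rate is at least $R/2$, and its relative distance is at least $\delta$. The group $G$ acts freely on its coordinates with fewer than $x$ orbits. By (\ref{eq:free}),
\[
\log_pL<n+\log_px\le(\Lambda_p(R/2,\delta)+1)\,x\log_pq,
\]
which is the claim. \eop

The order $\log L$ cannot be increased in general. Indeed, Theorem~\ref{th:threshold} with $m=n$ gives good $p$-ary codes of length $np^n$ with $n$ orbits.

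\begin{mytheorem}\label{th:gen} ({\bf Number of generators}).
If a finite $p$-group $P$ permutes the coordinates freely with $w$ orbits and preserves $\D$, then $P$ can be generated by fewer than $\Lambda_p(R,\delta)\,w\log_pq$ elements. \eop
\end{mytheorem}

{\em Proof}: Let $Q$ be the Frattini subgroup of $P$. By Burnside's basis theorem, $P/Q\cong\F_p^n$, where $n$ is the least number of generators of $P$. Take a chain $1=Q_0\lhd\cdots\lhd Q_t=Q$ with quotients of order $p$. A generator $h$ of $Q_{i+1}/Q_i$ acts on the subcode fixed by $Q_i$, and $(h-1)^p=0$ there. As in Lemma~\ref{lem:rate}, passing to the kernel of $h-1$ divides the dimension by at most $p$.

Hence the subcode fixed by $Q$ has dimension at least $\dim\D/|Q|$. Its words are constant on the orbits of $Q$. Keeping one coordinate from each of these orbits gives a code of length $L/|Q|$, rate at least $R$, and relative distance at least $\delta$. The group $P/Q$ preserves this code and acts freely with $w$ orbits, so (\ref{eq:free}) applies. \eop

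Taking $w=1$, we see that a good sequence of one-sided ideals in rings $\F_q[P]$, with $q$ fixed and $P$ a $p$-group, requires groups with a bounded number of generators.

\section{The rate of field-linear codes}\label{sec:field}

For fixed $p$ and $\delta$, the constant in (\ref{eq:Lambda}) grows like $(\ln(1/R))^c$ as $R\to0$. For field-linear codes we now replace this by a linear dependence on $\ln(1/R)$, which matches Theorem~\ref{th:construct}.

\subsection{Two lemmas on multilinear equations}

Both lemmas are proved in the Appendix. The first is a standard application of the Koszul complex. The second adapts an argument used to compare tensor ranks over different fields \cite{CY,MZ}.

\begin{mylemma}\label{lem:koszul}
Let $K$ be algebraically closed. Consider $c$ blocks of variables of sizes $b_1,\ldots,b_c\ge2$, and a set of forms that are linear in each block and have no common proper zero. The ideal they generate in the polynomial ring contains every monomial whose degrees $d_1,\ldots,d_c$ in the blocks satisfy
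\begin{equation}\label{eq:degrees}
d_j>\sum_{i<j}(b_i-1),\qquad j=1,\ldots,c.
\end{equation}
\eop
\end{mylemma}

\begin{mylemma}\label{lem:descent}
Let $T$ be a multilinear map from $(\F_p^{\nu})^c$ to a finite-dimensional space over $\F_p$. Suppose that its zero set over $\overline{\F}_p$ has dimension at least $c\nu-h$. If $\nu>ch$, then $T$ has a proper zero over $\F_p$. \eop
\end{mylemma}

\subsection{The rate exponent}

\begin{mytheorem}\label{th:field}
Let $\C$ be a field-linear shift-invariant code of type $(n,m)$ and rate $R$, and let $c\ge1$. If
\begin{equation}\label{eq:nbig}
n\ge6c^28^c\,\big(1+m\ln(1/R)\big),
\end{equation}
then $\C$ contains a product of $c$ independent linear forms over $\F_p$. \eop
\end{mytheorem}

{\em Proof}: By Lemma~\ref{lem:subfield}, the words with values in $\F_p$ form a code of rate at least $R^m$. So we may assume that $m=1$. Let $K=\overline{\F}_p$ and $J=\C_K^\perp$, so that $\rho(J)=R$. Put
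\begin{gather*}
\tau=2^c\ln(1/R),\qquad b_j=4^{j-1}\lceil18(\tau+1)\rceil,\\
h=b_1+\cdots+b_c,\qquad\nu=\lfloor n/c\rfloor.
\end{gather*}
Since $h=(4^c-1)b_1/3$, condition (\ref{eq:nbig}) gives
\[
c(ch+1)\le c^24^cb_1/3\le c^24^c(6\tau+7)\le n.
\]
Hence $\nu>ch$.

1) {\em Products over $K$.} We claim that for any subspaces $W_j\subseteq K^n$ with $\dim W_j=b_j$, there are nonzero $\ell_j\in W_j$ with $\ell_1\cdots\ell_c\in\C_K$.

Let $\lambda_{j,1},\ldots,\lambda_{j,b_j}$ be a basis of $W_j$. Let $\varphi_j:K[G]\to A_{b_j}$ be the transform at this frequency, with variables $\xi_{j,r}$, and let $B=\bigotimes_jA_{b_j}$. Each $S\subseteq\{1,\ldots,c\}$ defines a homomorphism $\varphi_S:K[G]\to B$ by $\varphi_S([g])=\prod_{j\in S}\varphi_j([g])$. By Lemma~\ref{lem:product}, the ideal $\mathfrak a=\sum_S\varphi_S(J)B$ satisfies $\rho(\mathfrak a)\ge R^{2^c}=e^{-\tau}$. For $a\in J$, this ideal contains
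\[
\sum_S(-1)^{c-|S|}\varphi_S(a)=\sum_{g\in G}a(g)\prod_{j=1}^c\big(\varphi_j([g])-1\big).
\]
This element has no terms of degree below $c$, and its part of degree $c$ is
\[
T_a=\sum_{g\in G}a(g)\prod_{j=1}^c\Big(\sum_{r=1}^{b_j}\lambda_{j,r}(g)\,\xi_{j,r}\Big).
\]
The lowest-degree parts of the elements of $\mathfrak a$ span an ideal of the same dimension as $\mathfrak a$. Therefore the ideal $\mathfrak b$ generated by the $T_a$ satisfies
\begin{equation}\label{eq:lower}
\rho(\mathfrak b)\ge e^{-\tau}.
\end{equation}

Read as a multilinear form, $T_a$ equals $\langle a,\ell_1\cdots\ell_c\rangle$ with $\ell_j=\sum_r\xi_{j,r}\lambda_{j,r}$. If the claim fails, the $T_a$ have no common proper zero. Since $\sum_{i<j}b_i<b_j/3$, Lemma~\ref{lem:koszul} then shows that $B/\mathfrak b$ is spanned by the monomials with $d_j<b_j/3$ for some $j$. Property~\ref{pr:tail} with $\eta=1/6$ gives
\[
\rho(\mathfrak b)\le\sum_{j=1}^ce^{-b_j/18}\le e^{-\tau}\sum_{j\ge1}e^{-4^{j-1}}<e^{-\tau}.
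\]
This contradicts (\ref{eq:lower}) and proves the claim.

2) {\em Products over $\F_p$.} Take disjoint sets $I_1,\ldots,I_c\subseteq\{1,\ldots,n\}$ of size $\nu$. Let $T(\ell_1,\ldots,\ell_c)=\ell_1\cdots\ell_c\bmod\C$, where $\ell_j$ is supported on $I_j$, and let $Y\subseteq\prod_j\mathbb P(K^{I_j})$ be the zero set of $T$.

A general hyperplane in one factor contains no irreducible component of a given closed subset of this product. Intersecting with it lowers the dimension by at least one. We intersect $Y$ successively with $\nu-b_j$ general hyperplanes in the $j$-th factor, for each $j$. By Step 1 the result is not empty, so $\dim Y\ge c\nu-h$. The affine zero set of $T$ has at least this dimension. Lemma~\ref{lem:descent} now gives a proper zero over $\F_p$, whose linear forms are independent because their supports are disjoint. \eop

\begin{mytheorem}\label{th:rate} ({\bf Rate exponent}).
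Fix $p$ and $0<\delta<1$. There is $\gamma>0$ such that, for $n\ge1/\gamma$ and $1\le m\le n$, the largest rate $R^*$ of a field-linear shift-invariant code of type $(n,m)$ with relative distance at least $\delta$ satisfies
\[
(1-\delta)^{2n/m}\le R^*\le e^{-\gamma n/m}.
\]
\eop
\end{mytheorem}

{\em Proof}: The lower bound follows from Theorem~\ref{th:construct}. For the upper bound, let $c$ be the least integer with $(1-1/p)^c<\delta$, and put $\gamma=1/(12c^28^c)$. By Theorem~\ref{th:field}, condition (\ref{eq:nbig}) must fail. Thus $m\ln(1/R^*)>2\gamma n-1\ge\gamma n$. \eop

\begin{myremark}
For $p=2$ and $m=1$, Theorem~\ref{th:field} is a statement about common spectral nulls. Let $J$ be an ideal of $\F_2[G]$ of codimension $RN>0$, and suppose that (\ref{eq:nbig}) holds. The code annihilated by $J$ contains a product $\ell_1\cdots\ell_c$ and all its shifts, and these span all functions of $\ell_1,\ldots,\ell_c$. If we take these forms as the last $c$ bits of $G$, the TMFT coefficients $\hat a_0,\ldots,\hat a_c$ of \cite{HVB} vanish for every $a\in J$. \eop
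\end{myremark}

\section{Conclusions}

We have shown that linear codes invariant under the shifts of $\F_p^n$, in characteristic $p$, can be asymptotically good exactly when their index is $\Omega(n)$. The obstruction is a codeword equal to a constant vector times a product of linear forms. It also limits the $p$-groups of automorphisms of arbitrary good linear codes in characteristic $p$. For field-linear codes at a fixed relative distance, subfield subcodes of Reed--Solomon codes have the optimal rate exponent up to a constant factor.

Two quantitative questions remain open. One is whether the upper bound in Theorem~\ref{th:rate} holds without field-linearity. The other is whether the exponent $1/3$ in Remark~\ref{rem:gap} can be raised to $1$.

\appendix

\subsection{Proof of Lemma \ref{lem:koszul}}

Let $X=\prod_j\mathbb P^{b_j-1}$, let $U$ be the span of the given forms, and put
\[
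\mathcal K_r=\textstyle\bigwedge^rU\otimes\mathcal O_X(d_1-r,\ldots,d_c-r).
\]
The forms have no common zero on $X$, so the Koszul complex
\[
\cdots\to\mathcal K_2\to\mathcal K_1\to\mathcal K_0\to0
\]
is exact. The lemma says that $H^0(\mathcal K_1)\to H^0(\mathcal K_0)$ is onto. Splitting the complex into short exact sequences, we see that it is enough to prove $H^{r-1}(\mathcal K_r)=0$ for all $r\ge2$.

For $i>0$, the group $H^i(\mathbb P^{b-1},\mathcal O(e))$ vanishes unless $i=b-1$ and $e\le-b$ \cite[Th.~III.5.1]{Hartshorne}. Suppose that $H^{r-1}(\mathcal K_r)\ne0$. By the K\"unneth formula, there is a nonempty set $S$ of factors with
\[
r-1=\sum_{i\in S}(b_i-1),\qquad d_i-r\le-b_i\ \mbox{ for } i\in S.
\]
For $j=\max S$ we obtain
\[
d_j\le r-b_j=\sum_{i\in S,\,i<j}(b_i-1),
\]
which contradicts (\ref{eq:degrees}). \eop

\subsection{Proof of Lemma \ref{lem:descent}}

By the Lang--Weil estimate \cite{LangWeil}, a geometrically irreducible variety of dimension $\Delta$ over $\F_{p^{e_0}}$ has $(1+o(1))p^{e\Delta}$ points over $\F_{p^e}$, as $e\to\infty$ through multiples of $e_0$. We apply this to a component of largest dimension of the zero set of $T$. For arbitrarily large multiples $e$ of $c$, the zeros then make up a fraction at least $\frac12p^{-eh}$ of $(\F_{p^e}^{\nu})^c$.

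Write $\F_{p^e}=\F_p(\theta)$, and let $Z$ be the $\F_p$-span of $1,\theta,\ldots,\theta^{e/c-1}$. The fraction of zeros of an additive map is the reciprocal of the size of its image. Hence it does not decrease when the map is restricted to a subgroup. Restricting one argument of $T$ at a time, we find that a fraction at least $\frac12p^{-eh}$ of $(Z^{\nu})^c$ are zeros.

The tuples in $(Z^{\nu})^c$ with a zero argument make up a fraction at most $c\,p^{-e\nu/c}$. Since $\nu>ch$, this is smaller for large $e$. So $T$ has a proper zero $(z_1(\theta),\ldots,z_c(\theta))$, where $z_j\in\F_p[u]^{\nu}$ has degree less than $e/c$. The entries of $T(z_1(u),\ldots,z_c(u))$ have degree less than $e$ and vanish at $\theta$, so they are zero polynomials. Lemma~\ref{lem:lead} completes the proof. \eop

\end{document}
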